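\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dep}{\mathord{=}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\X}{\mathbb{X}}

\title{A Short Completeness Proof for Functional Dependencies\\
and Unary Variants of Marginal Distribution Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Hirvonen's theorem that, over finite probability
distributions, her axioms for functional dependencies, unary marginal
identities, and unary marginal distribution equivalences are sound and
complete, and that this class has Armstrong relations. The Armstrong relation
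is defined by one formula. Fair coins are labelled by closed sets of variables,
and each variable reads the coins whose labels do not contain it. One
recurrence determines the number of coins. Constant variables and nonunary
functional dependencies need no separate treatment. We also deduce three further
results of Hirvonen: the class has no finite axiomatization, implication for
functional dependencies and unary marginal identities can be simulated using
unary inclusion dependencies, and implication for the whole class is decidable
in polynomial time.
\end{abstract}

\section{Introduction}

Dependencies in a probabilistic database may constrain which rows occur, or they
may constrain the probabilities of the rows. A functional dependency (FD) is of
the first kind. Of the second kind are unary marginal identity (UMI), which
requires two columns to have the same distribution, and unary marginal
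distribution equivalence (UMDE), which requires this only up to a renaming of
values. The two kinds interact, because a surjection between finite sets of
equal size is invertible.

Hirvonen \cite{Hir23} showed that this observation, in the form of a family of
\emph{cycle rules}, accounts for all the interaction. Her main theorem says that
the resulting axiomatization is sound and complete over finite distributions and
has \emph{Armstrong relations}: for every finite set of dependencies, the uniform
distribution on some relation satisfies its consequences and no other dependency
over the given variables. The purpose of this paper is to prove that theorem more
simply.

The proof is in Section~\ref{sec:complete}. It consists of two short lemmas and
a formula, and it relies on no outside result about dependencies. The later
sections derive three further theorems of \cite{Hir23} from it.
Section~\ref{sec:kary} excludes a finite axiomatization,
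Section~\ref{sec:sim} simulates FD+UMI implication with unary inclusion
dependencies, and Section~\ref{sec:ptime} decides FD+UMI+UMDE implication in
polynomial time. We do not reprove the sharper cubic running time obtained in
\cite{Hir23}.

The proof in \cite{Hir23} adapts the method of Cosmadakis, Kanellakis, and Vardi
\cite{CKV90} for FDs and unary inclusion dependencies, which has also been
extended to independence atoms \cite{HKL21}. It analyses the cliques of a
three-coloured multigraph and then fills in a table by a five-stage procedure,
treating constant columns separately. The table may satisfy unwanted nonunary
FDs, so a second construction and a second verification follow. Hirvonen has
since extended the axiomatization to additively cancellative positive semirings
\cite{Hir25}; here we consider only probabilities.

We replace the table by independent fair coins. A variable $x$ reads a set $I_x$
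of coins and attaches a tag to the word it sees. Every marginal is then uniform,
and each type of dependency becomes an elementary condition. FDs are inclusions
between unions of the sets $I_x$, UMDEs are equalities between their sizes, and
UMIs require equal tags in addition. All that remains is to decide how many coins
of each kind to toss. This removes the clique analysis, the filling procedure,
the case of constants, and the second construction.

Several ingredients are borrowed. From \cite{CKV90,Hir23} we keep the ordering
of strongly connected components and the idea of equalizing counts by
repetition, which we express as a recurrence. Representing FDs by closed sets
goes back to Armstrong \cite{Arm74}; see also \cite{BDFS84}. A family of coins is
a direct product of two-row relations. Fagin \cite{Fag82} used direct products to
obtain Armstrong relations, and products of two-row relations underlie the normal
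polymatroids and normal relations of \cite{ANS16,Suc23}. Our contribution is to
choose the multiplicities in such a product so that it handles all three types of
dependency at once.

\section{Preliminaries}

Fix a nonempty finite set $D$ of variables. A \emph{team} $X$ is a nonempty
finite set of assignments of values to the variables in $D$, also called rows. A
\emph{probabilistic team} $\X$ is a probability distribution on a team $X$ that
gives every row positive probability. We write $\var(\bar x)$ for the set of
variables in a tuple $\bar x$, and $X(x)=\{s(x)\mid s\in X\}$. An \emph{atom} has
one of three forms.
\begin{itemize}
\item[(i)] The FD $\dep(\bar x,\bar y)$ holds in $\X$ if any two rows that agree
on $\bar x$ agree on $\bar y$. The tuples may have any length, including zero.
\item[(ii)] The UMI $x\approx y$ holds if $\Pr(x=a)=\Pr(y=a)$ for every value $a$.
\item[(iii)] The UMDE $x\approx^* y$ holds if the multisets
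$\{\!\{\Pr(x=a)\mid a\in X(x)\}\!\}$ and $\{\!\{\Pr(y=a)\mid a\in X(y)\}\!\}$ are
equal.
\end{itemize}
Satisfaction is denoted by $\X\models\sigma$. The notation $\Sigma\models\sigma$
means that $\sigma$ holds in every probabilistic team satisfying all of $\Sigma$.

\section{Axiomatization for FDs+UMIs+UMDEs}

\subsection{Axioms}\label{sec:axioms}

The following is the system of \cite{Hir23}.
\begin{description}
\item[Equivalence.] Both $\approx$ and $\approx^*$ are reflexive, symmetric, and
transitive.
\item[Weakening.] From $x\approx y$ infer $x\approx^* y$.
\item[FD1.] Infer $\dep(\bar x,\bar y)$ whenever
$\var(\bar y)\subseteq\var(\bar x)$.
\item[FD2.] From $\dep(\bar x,\bar y)$ and $\dep(\bar y,\bar z)$ infer
$\dep(\bar x,\bar z)$.
\item[FD3.] From $\dep(\bar x,\bar y)$ infer $\dep(\bar x\bar z,\bar y\bar z)$.
\item[Cycle rules.] For odd $k\geq1$ and variables $x_0,\dots,x_k$, not
necessarily distinct, from
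\[
\dep(x_0,x_1),\quad x_1\approx^*x_2,\quad\dots,\quad
\dep(x_{k-1},x_k),\quad x_k\approx^*x_0
\]
infer $\dep(x_{i+1},x_i)$ and $x_i\approx^*x_{i+1}$ for every even $i<k$.
\end{description}
We write $\Sigma\vdash\sigma$ if these rules derive $\sigma$ from $\Sigma$ using
variables in $D$.

Soundness is immediate except for the cycle rules, where we recall the usual
argument. The premises give
\[
|X(x_0)|\geq|X(x_1)|=|X(x_2)|\geq\dots\geq|X(x_k)|=|X(x_0)|,
\]
so all these numbers coincide. For even $i$, the surjection
$X(x_i)\to X(x_{i+1})$ given by $\dep(x_i,x_{i+1})$ is therefore a bijection. Its
inverse witnesses $\dep(x_{i+1},x_i)$. It also carries the distribution of $x_i$
to that of $x_{i+1}$, so $x_i\approx^*x_{i+1}$ holds.

\subsection{Completeness and Armstrong relations}\label{sec:complete}

\begin{theorem}[Hirvonen]\label{thm:main}
For every set $\Sigma$ of FDs, UMIs, and UMDEs over $D$, there is a uniformly
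distributed probabilistic team $\X$ such that, for every such atom $\sigma$ over
$D$,
\[
\X\models\sigma\iff\Sigma\vdash\sigma\iff\Sigma\models\sigma .
\]
\end{theorem}

Fix $\Sigma$. By FD1 and FD2, order and repetition within the tuples of an FD are
immaterial, so we may use sets in their place. For $S\subseteq D$, let
\[
S^+=\{y\in D\mid\Sigma\vdash\dep(S,y)\},
\]
write $x^+$ for $\{x\}^+$, and call $S$ \emph{closed} if $S^+=S$. From
$\dep(S,T)$ and $\dep(S,U)$, rule FD3 gives $\dep(S,S\cup T)$ and
$\dep(S\cup T,T\cup U)$, and then FD2 gives $\dep(S,T\cup U)$. Together with FD1
and FD2, this yields the familiar facts that $\Sigma\vdash\dep(S,T)$ if and only
if $T\subseteq S^+$, and that $S^+$ is the least closed set containing $S$.

The first lemma is the only step of the construction that uses the cycle rules.

\begin{lemma}\label{lem:rank}
There is a function $r\colon D\to\{1,\dots,|D|\}$ such that
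\begin{itemize}
\item[(a)] $r(x)=r(y)$ if and only if $\Sigma\vdash x\approx^*y$;
\item[(b)] if $x^+\supseteq y^+$, then $r(x)\leq r(y)$, and $r(x)<r(y)$ if the
inclusion is proper.
\end{itemize}
\end{lemma}

\begin{proof}
Draw an arrow $x\to y$ if $\Sigma\vdash\dep(x,y)$ or $\Sigma\vdash x\approx^*y$.
Given a closed walk, replace each of its arrows $x\to y$ by the pair
$\dep(x,y),\ y\approx^*y$ if $\Sigma\vdash\dep(x,y)$, and by the pair
$\dep(x,x),\ x\approx^*y$ otherwise. These atoms are derivable and form the
premises of a cycle rule. Hence, for every arrow $x\to y$ on a closed walk,
\begin{equation}\label{eq:walk}
\Sigma\vdash x\approx^*y,\qquad\text{and}\qquad
\Sigma\vdash\dep(x,y)\ \text{ implies }\ \Sigma\vdash\dep(y,x).
\end{equation}
The strongly connected components are therefore exactly the equivalence classes
of derivable $\approx^*$. Number them $1,2,\dots$ so that no arrow leads to a
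smaller number, and let $r(x)$ be the number of the component of $x$. This gives
(a). If $x^+\supseteq y^+$, then $\Sigma\vdash\dep(x,y)$, so $r(x)\leq r(y)$. If
moreover $r(x)=r(y)$, then the arrow $x\to y$ lies on a closed walk, and
$x^+=y^+$ by \eqref{eq:walk}.
\end{proof}

The second lemma supplies the labels of the coins. Put $N=2^{|D|}$.

\begin{lemma}\label{lem:list}
There is a list $C_1,\dots,C_M$ of closed sets, with repetitions, in which every
closed set occurs and each $x\in D$ belongs to exactly $N^{r(x)}$ entries.
\end{lemma}

\begin{proof}
Define the multiplicity $m(C)$ of a closed set $C$ by recursion from larger sets
to smaller ones. If $C$ is not of the form $x^+$, let $m(C)=1$. Otherwise let
\begin{equation}\label{eq:rec}
m(x^+)=N^{r(x)}-\sum_{C\supsetneq x^+}m(C),
\end{equation}
where the sum is over closed sets. By Lemma~\ref{lem:rank}(b), this depends only
on the set $x^+$. A closed set contains $x$ exactly when it includes $x^+$, so
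\eqref{eq:rec} says that $\sum_{C\ni x}m(C)=N^{r(x)}$.

It remains to prove $m(x^+)\geq1$. Assume inductively that $m(C)\geq1$ for all
closed $C\supsetneq x^+$. For each such $C$, either $m(C)=1$, or $C=y^+$ with
$r(y)<r(x)$, and then $m(C)\leq N^{r(y)}$ by \eqref{eq:rec} and the induction
hypothesis. Thus the sum in \eqref{eq:rec} has fewer than $N$ terms, each at most
$N^{r(x)-1}$, and so it is smaller than $N^{r(x)}$.
\end{proof}

\begin{definition}\label{def:team}
For $x\in D$, let $I_x=\{i\mid x\notin C_i\}$ and
$[x]=\{y\in D\mid\Sigma\vdash x\approx y\}$. For $t\in\{0,1\}^M$, define the row
$s_t$ by
\[
s_t(x)=\bigl([x],\ t[I_x]\bigr),
\]
where $t[I_x]$ is the word formed by the bits $t_i$, $i\in I_x$, in their
original order. Let $\X$ be the distribution of $s_t$ when $t$ is chosen
uniformly at random.
\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $S\subseteq D$, put $I_S=\bigcup_{x\in S}I_x=\{i\mid S\not\subseteq C_i\}$.
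Two rows $s_t$ and $s_{t'}$ agree on $S$ exactly when $t$ and $t'$ agree on
$I_S$. Taking $S=D$ shows that all rows arise from equally many words $t$, so
$\X$ is uniform. Also, each variable $x$ is uniformly distributed on
\[
\{[x]\}\times\{0,1\}^{M-N^{r(x)}}.
\]
We check that $\X\models\sigma$ if and only if $\Sigma\vdash\sigma$.
\begin{itemize}
\item[(i)] The FD $\dep(S,T)$ holds if and only if $I_T\subseteq I_S$; for
necessity, flip one bit in $I_T\setminus I_S$. This inclusion says that every
$C_i$ containing $S$ contains $T$. The $C_i$ run through all closed sets, so it
is equivalent to $T\subseteq S^+$, that is, to $\Sigma\vdash\dep(S,T)$.
\item[(ii)] The UMDE $x\approx^*y$ holds if and only if $r(x)=r(y)$, that is, if
and only if $\Sigma\vdash x\approx^*y$.
\item[(iii)] The UMI $x\approx y$ holds if and only if $[x]=[y]$ and
$r(x)=r(y)$. The first condition means $\Sigma\vdash x\approx y$, and it implies
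the second by weakening and Lemma~\ref{lem:rank}(a).
\end{itemize}
In particular $\X\models\Sigma$. Hence $\Sigma\models\sigma$ implies
$\X\models\sigma$, and so $\Sigma\vdash\sigma$. The converse is soundness.
\end{proof}

\begin{example}
Let $D=\{x,y,z\}$ and $\Sigma=\{\dep(x,y),\,y\approx z\}$. Then $N=8$, $r(x)=1$,
and $r(y)=r(z)=2$. The closed sets $\emptyset$, $\{y,z\}$, and $D$ have
multiplicity $1$. The other three are $x^+=\{x,y\}$, $y^+=\{y\}$, and
$z^+=\{z\}$, with multiplicities $8-1=7$, $64-9=55$, and $64-2=62$. Of the $127$
coins, $x$ reads $119$, including all those read by $y$. The variables $y$ and
$z$ read different sets of $63$ coins and carry the same tag. They are thus
identically distributed, although neither determines the other.
\end{example}

\begin{remark}
Theorem~\ref{thm:main} makes no claim about size, and $\X$ can have doubly
exponentially many rows. A small change gives at most $M\leq N^{|D|+1}$ rows.
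Delete the entries $C_i=D$, whose coins no variable reads, and choose $t$
uniformly among the words with at most one $1$. Distinct words now give distinct
rows. The variable $x$ shows each of its $|I_x|$ unit words in exactly one row and
the zero word in all other rows, so (ii) and (iii) remain valid. So does (i),
which needs only the zero word and the unit words. This smaller team has the same
shape as the table in \cite{Hir23}.
\end{remark}

\subsection{No complete $k$-ary axiomatization}\label{sec:kary}

An axiomatization is \emph{$k$-ary} if each of its rules has at most $k$
premises. We use the same cycle as \cite{Hir23}, together with the standard
method of exhibiting a set closed under $k$-ary implication \cite{CFP84}.
Theorem~\ref{thm:main} spares us any further construction of teams.

\begin{theorem}[Hirvonen]
For no $k$ is there a sound and complete $k$-ary axiomatization of implication
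for FDs+UMIs+UMDEs. In particular, there is no finite one.
\end{theorem}

\begin{proof}
We may assume that $k\geq3$ is odd. Let $\Sigma_k$ be the set of premises of the
cycle rule for distinct variables $x_0,\dots,x_k$, with indices modulo $k+1$.
Then $\Sigma_k\models\dep(x_1,x_0)$. Suppose that sound $k$-ary rules derive this
atom from $\Sigma_k$, and let $D$ contain the $x_i$ and all variables of the
derivation.

Put $f(S)=S\cup\{x_{i+1}\mid i\text{ even},\ x_i\in S\}$. Let $\Gamma$ consist of
the FDs $\dep(S,T)$ with $T\subseteq f(S)$, the atoms $u\approx u$ and
$u\approx^*u$ for $u\in D$, and the atoms $x_i\approx^*x_{i+1}$ and
$x_{i+1}\approx^*x_i$ for odd $i$. Then $\Sigma_k\subseteq\Gamma$ and
$\dep(x_1,x_0)\notin\Gamma$. Define $\Gamma_0,\dots,\Gamma_k\subseteq\Gamma$ as
follows.
\begin{itemize}
\item For odd $i$, delete the two UMDEs between $x_i$ and $x_{i+1}$.
\item For even $i$, replace $f$ by $f_i$, where $f_i(S)=S$ if $x_i$ is the only
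even-indexed variable in $S$, and $f_i(S)=f(S)$ otherwise.
\end{itemize}
Each atom of $\Gamma$ is missing from at most one $\Gamma_i$.

Each $\Gamma_i$ is closed under the rules of Section~\ref{sec:axioms}. This is
clear for equivalence and weakening. The maps $f$ and $f_i$ only add odd-indexed
variables, so they are extensive and idempotent. They are also monotone: if
$S\subseteq T$ and $x_i$ is the only even-indexed variable in $T$, then
$f_i(S)=S$, and for other $T$ we have $f_i(S)\subseteq f(S)\subseteq f(T)=f_i(T)$.
This gives FD1--FD3. Finally, the unary atoms of $\Gamma_i$ between distinct
variables form the cycle with its $i$th edge removed. This is a path whose FD
edges go in one direction only, so no closed walk uses an FD edge. Hence all FD
premises of a cycle rule applied in $\Gamma_i$ have the form $\dep(u,u)$, and its
conclusions are trivial.

Any $k$ atoms of $\Gamma$ lie together in one of the $k+1$ sets $\Gamma_i$. By
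Theorem~\ref{thm:main}, their consequences over $D$ lie in $\Gamma_i$ too. The
supposed derivation therefore never leaves $\Gamma$, a contradiction.
\end{proof}

\section{Simulating UMIs with unary inclusion dependencies}\label{sec:sim}

The unary inclusion dependency $x\subseteq y$ holds in $\X$ if
$X(x)\subseteq X(y)$.

\begin{theorem}[Hirvonen]
Let $\Sigma$ be a finite set of FDs and UMIs, and obtain $\Sigma^*$ by replacing
each $x\approx y$ with $x\subseteq y$ and $y\subseteq x$. For an FD $\sigma$, we
have $\Sigma\models\sigma$ if and only if $\Sigma^*\models\sigma$. Moreover,
$\Sigma\models x\approx y$ if and only if $\Sigma^*$ implies both $x\subseteq y$
and $y\subseteq x$.
\end{theorem}

\begin{proof}
Read $x\approx y$ as $X(x)=X(y)$ and $x\approx^*y$ as $|X(x)|=|X(y)|$. All rules
remain sound, the cycle rules by the counting argument of
Section~\ref{sec:axioms}. Under this reading $\Sigma$ becomes $\Sigma^*$. Every
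consequence of $\Sigma$ is derivable by Theorem~\ref{thm:main}, so both forward
implications follow.

Conversely, the team $\X$ of Definition~\ref{def:team} satisfies $\Sigma$, and
hence $\Sigma^*$. An FD implied by $\Sigma^*$ thus holds in $\X$, and so follows
from $\Sigma$. If $\Sigma^*\models x\subseteq y$, then $x$ and $y$ share a value
in $\X$. Their tags are then equal, so $\Sigma\models x\approx y$.
\end{proof}

\section{Complexity of the implication problem}\label{sec:ptime}

Derivability from a finite set of FDs by FD1--FD3 is decidable in linear time
\cite{BB79}. We use this test inside a plain version of the saturation procedure
of \cite{CKV90,Hir23}.

\begin{theorem}[Hirvonen]
Given a finite set $\Sigma\cup\{\sigma\}$ of FDs, UMIs, and UMDEs, one can decide
in polynomial time whether $\Sigma\models\sigma$.
\end{theorem}

\begin{proof}
Let $D$ contain the variables of the input, and let $\Delta$ initially be the set
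of FDs in $\Sigma$. Form a graph on $D$ with an arrow $u\to v$ whenever FD1--FD3
derive $\dep(u,v)$ from $\Delta$, and with arrows in both directions for every
UMI and UMDE in $\Sigma$. Whenever $u$ and $v$ lie in one strongly connected
component and FD1--FD3 derive $\dep(u,v)$ but not $\dep(v,u)$ from $\Delta$, add
$\dep(v,u)$ to $\Delta$ and recompute the graph. This stops after at most $|D|^2$
rounds, each taking polynomial time.

Let $\Gamma$ consist of the FDs that FD1--FD3 derive from the final $\Delta$, the
UMDEs between variables in the same final component, and the UMIs in the
equivalence relation generated by those of $\Sigma$. Inductively, every arrow is
also an arrow in the proof of Lemma~\ref{lem:rank}. So by \eqref{eq:walk}, every
added FD, and then every atom of $\Gamma$, is derivable from $\Sigma$.
Conversely, $\Gamma$ contains $\Sigma$ and is closed under the rules. For a cycle
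rule, the variables of the premises lie in one component, and the stopping
condition supplies the reversed FDs. The other rules are immediate. By
Theorem~\ref{thm:main}, $\Sigma\models\sigma$ if and only if $\sigma\in\Gamma$,
which can be tested in polynomial time.
\end{proof}

\section{Conclusion}

Completeness for FDs+UMIs+UMDEs rests on two facts. The cycle rules provide a
ranking of the variables, and the powers $N^{r(x)}$ grow quickly enough for the
recurrence \eqref{eq:rec} to have a positive solution. Independent coins then
give the Armstrong relation. The argument depends on the marginal atoms being
unary, since the recurrence controls only how many coins each single variable
reads. It does not address the question, raised in \cite{Hir23}, of axiomatizing
FDs together with nonunary marginal atoms.

\end{document}
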